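# The Cost of Completing Inverse Resolution by Predicate Invention

Claude

*Autonomous unpublished manuscript*

**Abstract** Muggleton's most specific 'V' operators saturate an example without search, but they can miss literals which belong to a relative least general generalisation. These literals can be restored by adding invented predicates to the background knowledge. We ask how much has to be invented. For a propositional logic program with $m$ atoms and length $n$, one copy of the program per atom gives a complete theory of length $O(mn)$. We prove that this is optimal in the worst case, up to a constant factor, whenever $m\le n\le m^d$ for a fixed $d$. The lower bound allows the new theory to be non-Horn. It also allows a first order, strongly generative theory with new function symbols, if cost is measured by the ground clause instances which apply during saturation. It follows that some Horn formulae of length $n$ have no propagation complete encoding shorter than $\Omega(n^2)$, even with auxiliary variables. The hard programs are obtained by a probabilistic argument.

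**Keywords:** Inverse resolution, predicate invention, relative least general generalisation, unit propagation, monotone circuits

## 1 Introduction

The problem studied here arises from two ideas in Muggleton's paper [11], which we recall first.

### 1.1 Saturation

The 'V' operators of Muggleton and Buntine [13] invert single steps of resolution. In [11] they are given a most specific form, in which each step adds one literal to an example $C$. Collecting everything that can be added using a background program $P$ gives a clause $\bigcup\mathcal V^*(P,C)$. No choice between competing steps has to be made, and this freedom from search is presented as a main advantage of the method.

Theorem 10 of [11] states that Plotkin's relative least general generalisation (RLGG) of two examples is the ordinary least general generalisation (lgg) of their saturated clauses. As stated this is incorrect, even for propositional programs. Saturation can overlook an atom which would explain the example but is needed at two places in the explanation (Example 2).

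### 1.2 Predicate invention

The same paper describes the invention of new predicates by the 'W' operators, and calls for a theory which joins invention to saturation. There is a simple connection between the two. Invented predicates can record what would follow from each candidate explanation. With their help the 'V' operators find every missing literal of a propositional problem (Proposition 4).

This repair is unsatisfying, since it writes an exhaustive search into the background knowledge. One would hope that better invented predicates could share the work between the candidates.

### 1.3 The cost of completeness

We show that in the worst case they cannot, beyond a constant factor.

- **Propositional programs.** For programs with $m$ atoms and length $n$, where $m\le n\le m^d$ and $d$ is fixed, the worst-case length of a complete propositional theory is $\Theta(mn)$ (Proposition 4 and Theorem 15).
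- **Partial completeness.** Each hard program comes with a set of test examples. A theory which finds the required literal in a fraction $\alpha$ of them has cost $\Omega(\alpha mn)$ (Theorem 15).
- **First order invention.** The same bounds hold for strongly generative first order theories when the applicable ground instances are counted. In this measure a fixed background program of one clause already forces a cost of $\Omega(n^2)$ on some examples with at most $n$ literals (Theorem 16).

These bounds are unconditional. They concern saturation by 'V' steps, and are not lower bounds for arbitrary algorithms.

## 2 Past and present research

Plotkin [14] introduced RLGG. The clause which saturation ought to produce is the bottom clause of Muggleton [12], which Yamamoto [20] related to Plotkin's relative subsumption. Ray, Broda and Russo [15] observed that reasoning with contrapositives fails to compute it, and Example 2 is essentially theirs.

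In propositional logic, saturation is unit propagation from the negated example. Formulae on which propagation finds every implied literal are called propagation complete [5]. Kučera and Savický [10] showed that making a Horn formula propagation complete can increase its size exponentially if no new variables are allowed. Their examples have encodings of linear size once new variables are allowed. The device of making one copy of a formula per literal appears in Bessiere et al. [4] and Bailleux [2]. The connection between propagation and monotone circuits is also due to [4].

The closest lower bounds fall short of quadratic. Järvisalo and Korhonen [9] exclude time $O(n^{2-\epsilon})$ for finding failed literals in Horn formulae, assuming the Strong Exponential Time Hypothesis. Choudhury et al. [6] prove unconditional monotone circuit bounds of order $n^{2-\epsilon}$ for a monotone form of the orthogonal vectors problem. Wegener [19] gives a function with $n$ outputs whose monotone complexity has order $n^2/\log n$. Its outputs can be obtained from a program of linear length by assuming one atom at a time, so it yields that order for acyclic circuits in our setting. Our bound has no logarithmic loss, allows cycles, and is tight in both $m$ and $n$.

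The proof draws on several known ideas. Galbiati and Fischer [8] showed that monotone circuits cannot share work between functions of disjoint sets of variables, and Section 5 develops an approximate form of this principle for overlapping sets. Graphs of polynomials were used in monotone complexity by Andreev [1]. The use of sunflowers comes from Razborov [16], and closure with respect to a random input from Rossman [17]. Lemma 8 is a counting argument in the manner of Shannon [18].

## 3 Theoretical foundations

Notation is collected in Appendix A. In particular $\|T\|$ is the length of a theory $T$, and $F[Y]$ is the set of atoms derivable from a set of atoms $Y$ using a propositional logic program $F$.

### 3.1 The saturated clause

Let $Q$ be a strongly generative clausal theory and let $C'$ be a ground clause. Suppose $l\in K\in Q$ and $(K-\{l\})\theta\subseteq C'$. A 'V' step passes from $C'$ to $C'\cup\{\neg l\theta\}$, which is again ground. The step is an absorption when $l$ is positive and an identification when $l$ is negative. The set of clauses reachable from $C$ is $\mathcal V^*(Q,C)$.

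**Definition 1** *Write $sat_Q(C)$ for $\bigcup\mathcal V^*(Q,C)$. A ground instance $K\theta$ of a clause $K\in Q$ is* active *for $C$ if $(K-\{l\})\theta\subseteq sat_Q(C)$ for some $l\in K$. The total length of the distinct active instances, which may be infinite, is $work_Q(C)$.*

If $Q$ is propositional then $work_Q(C)\le\|Q\|$. A step which applies to a clause applies to all its supersets. Hence $sat_Q(C)$ is the least superset of $C$ closed under 'V' steps. By induction, a model of $Q$ which falsifies $C$ falsifies every literal of $sat_Q(C)$. Thus

$$l\in sat_Q(C)\quad\text{implies}\quad Q\models C\vee\neg l. \tag{1}$$

In particular $sat_Q(C)$ contains no complementary pair when $Q\not\models C$.

### 3.2 Relative least general generalisation

An *example* for a logic program $P$ is a ground Horn clause $C$, in the vocabulary of $P$, such that $P\not\models C$. For propositional $P$ let

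$$\bot_P(C)=\{l : P\models C\vee\neg l\},$$

where $l$ ranges over the literals in that vocabulary.

A propositional clause $H$ satisfies $P\wedge H\models C$ exactly when $H\subseteq\bot_P(C)$. The requirement in [11] that $H$ be used only once is no restriction here. For each $l\in H-C$, resolution derives from $P$ a subclause of $C\vee\neg l$ containing $\neg l$. Resolving $H$ against these in turn gives a subclause of $C$. Therefore

$$rlgg_P(C,D)=\bot_P(C)\cap\bot_P(D).$$

The lgg of two propositional clauses is their intersection. So Theorem 10 of [11] holds for all pairs of examples for $P$ if and only if $sat_P(C)=\bot_P(C)$ for every example $C$.

**Example 2** *Let $P=\{a\leftarrow b,c;\ \ b\leftarrow c\}$ and $C=D=\{a\}$. Each clause of $P$ has two literals outside $C$, so $sat_P(C)=\{a\}$. However $a\leftarrow c$ is a resolvent of the two clauses. Hence $rlgg_P(C,D)=\{a,c\}$.*

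### 3.3 Auxiliary theories

We place no restriction on how predicates are invented, except that the new theory must say nothing new in the old vocabulary.

**Definition 3** *An* auxiliary theory *for $P$ is a strongly generative clausal theory $Q$, possibly with new predicate and function symbols, such that every ground clause in the vocabulary of $P$ which follows from $Q$ also follows from $P$. For propositional $P$, the theory $Q$ is* complete *if $\bot_P(C)\subseteq sat_Q(C)$ for every example $C$.*

Suppose $Q$ is complete. By (1), deleting the literals outside the vocabulary of $P$ from $sat_Q(C)$ leaves exactly $\bot_P(C)$. The lgg of two such clauses is then the RLGG, as intended in [11]. The next result is the copying construction of [4, 2] in our terms.

**Proposition 4 Completion by copying.** *A propositional logic program $P$ with $m$ atoms and length $n$ has a complete auxiliary theory which is a propositional logic program of length at most $7mn$.*

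**Proof.** For all atoms $a,b$ invent an atom $a^b$, to be read as "$a$ follows if $b$ is assumed". Let $Q$ contain $P$ and, for each $b$, the following clauses:

- the fact $b^b\leftarrow$, and $a^b\leftarrow a$ for each $a$;
- a copy of $P$ in which each atom $a$ is replaced by $a^b$;
- $a\leftarrow a^b,b$ for each $a\ne b$.

Since $m\le n$, the length is at most $n+m(n+5m)\le 7mn$. Any model $J$ of $P$ extends to a model of $Q$ by making $a^b$ true exactly when $a\in P[J\cup\{b\}]$. So $Q$ is an auxiliary theory.

Let $C=(h\leftarrow Y)$ be an example. The negative literals of $\bot_P(C)$ are the $\neg a$ with $a\in P[Y]$, and absorption adds them all. An atom $b\neq h$ lies in $\bot_P(C)$ exactly when $h\in P[Y\cup\{b\}]$. In that case absorption adds $\neg h^b$, and identification with $h\leftarrow h^b,b$ then adds $b$. □

### 3.4 Saturation as forward chaining

For a ground clause $C_0$ and a set $Y$ of ground atoms, write $C_Y=C_0\cup\{\neg x:x\in Y\}$. Introduce a propositional atom $\langle l\rangle$ for each ground literal $l$.

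**Lemma 5** *Let $Q$ be strongly generative and let $X$ be a finite set of ground atoms. Suppose $Q\not\models C_X$ and $work_Q(C_X)$ is finite. There is a propositional logic program $F$ with $\|F\|\le work_Q(C_X)$ such that, for all $Y\subseteq X$ and all ground literals $l\notin C_0$,*

$$l\in sat_Q(C_Y)\quad\text{if and only if}\quad\langle l\rangle\in F[\{\langle\neg x\rangle:x\in Y\}].$$

**Proof.** Let $S=sat_Q(C_X)$, which contains no complementary pair. If $(K-\{l\})\theta\subseteq S$ then $\neg l\theta\in S$. So $l\theta$ is the only literal of $K\theta$ outside $S$, and each active instance can add only one literal.

For each active instance put into $F$ the clause with head $\langle\neg l\theta\rangle$ and body $\{\langle l'\rangle:l'\in (K\theta\cap S)-C_0\}$. This clause is no longer than $K\theta$. Each clause of $F$ describes a valid 'V' step on supersets of $C_0$. Conversely $sat_Q(C_Y)\subseteq S$, so every step used in saturating $C_Y$ is described by a clause of $F$. The equivalence follows by induction in each direction. □

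## 4 A family of hard programs

Fix an integer $r\ge2$. With $\Phi$ as in Lemma 19 of the appendix, put

$$w=4r,\qquad k=6r+12,\qquad L=(w+1)\Phi(w,k),$$

$$M=\Phi(r,\Phi(w,k)+2),\qquad \beta=3r+1+4wL.$$

All that matters about these constants is that they depend only on $r$. Let $q$ be a prime, sufficiently large in terms of $r$.

### 4.1 The programs $P_G$

Let $A$ be a set of $q^3$ *registers*. Let $I$ be the set of the $q^5$ polynomials of degree at most 4 over $\mathbb F_q$. The set of *inputs* is

$$X=\{x_{a,c,v}:a\in A,\ c,v\in\mathbb F_q\}.$$

We call $a$ the register of $x_{a,c,v}$. For $i\in I$ and $e\subseteq A$ define

$$X(i,e)=\{x_{a,c,i(c)}:a\in e,\ c\in\mathbb F_q\},\qquad X(i)=X(i,A).$$

Two distinct polynomials in $I$ agree in at most four points. Hence

$$|X(i',e)\cap X(i)|\le w\quad\text{whenever } i'\ne i\text{ and }|e|=r. \tag{2}$$

Let $G$ be a non-empty family of $r$-element subsets of $A$. For $Y\subseteq X$ put $f_i(Y)=1$ if $X(i,e)\subseteq Y$ for some $e\in G$, and $f_i(Y)=0$ otherwise.

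The program $P_G$ has an atom $s_i$ for each $i\in I$, and the following clauses. Here $a$ ranges over $A$, and $c,v,v'$ range over $\mathbb F_q$.

$$\begin{aligned}
y_{j,v}&\leftarrow s_i &&\text{if $v$ is the coefficient of degree $j$ in $i$, } 0\le j\le4\\
h_{4,c,v}&\leftarrow y_{4,v}\\
h_{j,c,cv+v'}&\leftarrow h_{j+1,c,v},\ y_{j,v'} &&0\le j\le 3\\
z_{a,c}&\leftarrow h_{0,c,v},\ x_{a,c,v}\\
u_a&\leftarrow z_{a,0},\dots,z_{a,q-1}\\
g&\leftarrow u_{a_1},\dots,u_{a_r} &&\{a_1,\dots,a_r\}\in G
\end{aligned}$$

**Lemma 6** *The program $P_G$ is non-recursive. It has at most $3q^5$ atoms and length at most $14q^5+(r+1)|G|$. For every $Y\subseteq X$ the clause $g\leftarrow Y$ is an example, and $s_i\in\bot_{P_G}(g\leftarrow Y)$ if and only if $f_i(Y)=1$.*

**Proof.** There are $2q^5+O(q^4)$ atoms, and the first five lines have total length $13q^5+O(q^4)$. Nothing new can be derived from inputs alone, so $g\notin P_G[Y]$.

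Now add the single atom $s_i$. The first three lines evaluate $i$ by Horner's rule, deriving $h_{0,c,v}$ exactly when $v=i(c)$. Thus $u_a$ is derived exactly when $X(i,\{a\})\subseteq Y$, and $g$ exactly when $f_i(Y)=1$. □

### 4.2 The choice of $G$

We choose $G$ so that no large part of it has a short description of the following kind.

**Definition 7** *A* recogniser *of size $\ell$ is a logic program $R$ of length less than $\ell$ over the atoms $1,\dots,\ell$, together with a list for each atom. Each list contains at most $L$ subsets of $A$, each with at most $w$ elements. Given an $r$-set $e\subseteq A$, let $T(e)$ be the set of atoms whose list contains a subset of $e$. The recogniser* accepts *$e$ if $1\in R[T(e)]$.*

**Lemma 8** *Let $1\le t\le\binom{q^3}{r}/q$. There is a family $G$ of $t$ distinct $r$-sets such that, for every $\ell$, any recogniser of size $\ell$ which accepts only members of $G$ accepts at most $(\beta+1)\ell$ of them.*

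**Proof.** Only sizes $\ell\le t\le q^{3r}$ need be considered. The program $R$ can be written as a string of $\ell$ symbols, each a head atom, a body atom or a blank. This gives at most $(2\ell+1)^\ell\le q^{(3r+1)\ell}$ programs. Each of the $L\ell$ places in the lists can be filled or left empty in at most $(q^3+1)^w+1\le q^{4w}$ ways. So there are at most $q^{\beta\ell}$ recognisers of size $\ell$.

Choose $G$ uniformly among the families of $t$ distinct $r$-sets. A fixed family $E$ is contained in $G$ with probability at most $\big(t/\binom{q^3}{r}\big)^{|E|}\le q^{-|E|}$. Apply this to the family accepted by each recogniser which accepts more than $(\beta+1)\ell$ sets. The probability that the conclusion fails is at most $\sum_{\ell\ge1}q^{\beta\ell}q^{-(\beta+1)\ell}<1$. □

## 5 The limits of sharing

Throughout this section $t$ and $G$ are as in Lemma 8.

**Definition 9** *A* detector *is a finite propositional logic program $F$ with distinct atoms $o_i\notin X$, one for each $i\in I$, such that $o_i\in F[Y]$ implies $f_i(Y)=1$ for all $Y\subseteq X$. It* detects *the pair $(i,e)\in I\times G$ if $o_i\in F[X(i,e)]$.*

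We shall show that a detector $F$ detects only $O(\|F\|)$ pairs. The plan is to divide its clauses among the polynomials $i$, giving each clause to a bounded number of them. The share of each $i$ is then turned into a recogniser.

There are only $q^5t$ pairs, so we may assume that $\|F\|<q^5t\le q^{3r+5}$.

### 5.1 Triggers

For each $i$ form a random set $Z_i\subseteq X(i)$ by including each element independently with probability $q^{-1/2}$. Put $Y_i=X-Z_i$, so that all inputs outside $X(i)$ belong to $Y_i$. Define

$$\delta=(wq^{-1/2})^k,\qquad\delta_j=(k+1)^{w-j}\delta\quad(0\le j\le w).$$

Independence gives the following fact.

(\*) *Given $k$ pairwise disjoint subsets of $X(i)$, each with at most $w$ elements, the probability that $Z_i$ meets all of them is at most $\delta$.*

**Definition 10** *A set $U\subseteq X(i)$ with $|U|\le w$ is an $i$-*trigger *of an atom $b$ if*

$$\Pr\big(b\notin F[Y_i\cup U]\big)\le\delta_{|U|}.$$

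*The atom $b$ is* triggered *at $(i,e)$ if $X(i,e)$ contains an $i$-trigger of $b$. The polynomial $i$* owns *$b$ if there is an $r$-set $e$ such that $b\in F[X(i,e)]$ but $b$ is not triggered at $(i,e)$.*

**Lemma 11 Few minimal triggers.** *For each $i$, an atom $b$ has at most $L$ $i$-triggers which are minimal under inclusion.*

**Proof.** Suppose there are more. Then more than $\Phi(w,k)$ of them have the same size $j$, and $j\geq 1$. By Lemma 19 some $k$ of these, $U_1,\dots,U_k$, form a sunflower. Its kernel $U$ has fewer than $j$ elements.

If $Z_i$ misses the petal $U_\nu-U$ then $Y_i\cup U_\nu\subseteq Y_i\cup U$. So $b\notin F[Y_i\cup U]$ requires either that $Z_i$ meets every petal, or that $b\notin F[Y_i\cup U_\nu]$ for some $\nu$. By (\*) this has probability at most

$$\delta+k\delta_j\le(k+1)\delta_j=\delta_{j-1}\le\delta_{|U|}.$$

Hence $U$ is an $i$-trigger, which contradicts the minimality of $U_1$. □

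### 5.2 Ownership

**Lemma 12 Few owners.** *An atom $b$ is owned by at most $M$ polynomials.*

**Proof.** Suppose there are more owners, and choose for each an $r$-set which witnesses its ownership. By Lemma 19 there are $\Phi(w,k)+2$ owners whose witnesses form a sunflower. Call one of them $i$, with witness $e$. Call the others $i_1,i_2,\dots$, with witnesses $e_1,e_2,\dots$. Then $e_\nu\cap e_{\nu'}\subseteq e$ whenever $\nu\neq\nu'$.

Put $T_\nu=X(i_\nu,e_\nu)\cap X(i)$. By (2) these $\Phi(w,k)+1$ sets have at most $w$ elements each. By Lemma 19 again we may suppose that $T_1,\dots,T_k$ form a sunflower, with kernel $U$. Every element of $U=T_1\cap T_2$ lies in $X(i)$ and has its register in $e_1\cap e_2\subseteq e$. Therefore $U\subseteq X(i,e)$.

By (\*), with probability at least $1-\delta$ the set $Z_i$ misses some petal $T_\nu-U$. Since $Z_i\subseteq X(i)$, we then have $X(i_\nu,e_\nu)\subseteq Y_i\cup U$. As $b\in F[X(i_\nu,e_\nu)]$, it follows that $b\in F[Y_i\cup U]$.

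So $U$ is an $i$-trigger of $b$ inside $X(i,e)$. This contradicts the choice of $e$. □

### 5.3 From a detector to recognisers

Let $F_i$ consist of the clauses of $F$ whose heads are owned by $i$. Let $B_i$ consist of $o_i$ and the atoms occurring in $F_i$. For an $r$-set $e$, let $T_i(e)$ be the set of atoms of $B_i$ which are triggered at $(i,e)$.

**Lemma 13 The owned clauses suffice.** *Let $i\in I$ and let $e\subseteq A$ be an $r$-set.*

*(a) If $o_i\in F[X(i,e)]$ then $o_i\in F_i[T_i(e)]$.*

*(b) If $o_i\in F_i[T_i(e)]$ then $e\in G$.*

**Proof.** (a) We show that every $b\in B_i\cap F[X(i,e)]$ lies in $F_i[T_i(e)]$. The proof is by induction on the stage at which $b$ is first derived from $X(i,e)$.

The claim is clear if $b$ is triggered at $(i,e)$. This covers every $b\in X(i,e)$, since $\{b\}$ is then a trigger. Otherwise $i$ owns $b$, so the clause which first derives $b$ belongs to $F_i$. Its body lies in $B_i$ and is derived at earlier stages. The inductive hypothesis now gives the claim.

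(b) Let $Y=Y_i\cup X(i,e)$. Each $b\in T_i(e)$ has an $i$-trigger inside $X(i,e)$, so $b\notin F[Y]$ has probability at most $\delta_0$. Also $|B_i|\le\|F\|+1\le q^{3r+5}$. Consider the two events

1. $T_i(e)\subseteq F[Y]$;
2. $Z_i$ meets $X(i,\{a\})$ for every $a\in A$.

The probability that at least one fails is at most

$$q^{3r+5}\delta_0+q^3(1-q^{-1/2})^q\ \le\ (k+1)^ww^kq^{-1}+q^3\exp(-\sqrt q).$$

This is less than 1 for large $q$. Fix an outcome in which both events hold.

By the first event and $F_i\subseteq F$ we have $o_i\in F[Y]$. Since $F$ is a detector, $X(i,e')\subseteq Y$ for some $e'\in G$. By the second event, $X(i,\{a\})\not\subseteq Y$ for every $a\notin e$. Hence $e'\subseteq e$. Both sets have $r$ elements, so $e=e'\in G$. □

**Theorem 14 Linear cost of detection.** *Let $q$ be a prime which is sufficiently large in terms of $r$, and let $G$ be as in Lemma 8. Every detector $F$ detects at most $\gamma\|F\|$ pairs, where $\gamma=(\beta+1)(M+1)$.*

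**Proof.** Fix $i$. An $i$-trigger lies in $X(i,e)$ exactly when all its registers lie in $e$, and every trigger contains a minimal one. Give each atom of $B_i$ the list of the register sets of its minimal $i$-triggers, and rename the atoms so that $o_i$ becomes 1. By Lemma 11 this makes $F_i$ a recogniser of size $\|F_i\|+1$. It accepts $e$ exactly when $o_i\in F_i[T_i(e)]$.

By Lemma 13 it accepts only members of $G$, and it accepts every $e$ for which $(i,e)$ is detected. By Lemma 8 there are at most $(\beta+1)(\|F_i\|+1)$ such $e$.

Now sum over those $i$ which occur in a detected pair. There are at most $\|F\|$ of them, since each corresponding $o_i$ is the head of a clause. By Lemma 12, $\sum_i\|F_i\|\le M\|F\|$. The bound follows. □

## 6 Consequences for inverse resolution

### 6.1 Propositional background knowledge

**Theorem 15 Optimality of copying.** *For every $d\ge1$ there is an $\varepsilon>0$ for which the following holds. Let $m$ be sufficiently large and let $m\le n\le m^d$. There are*

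- *a non-recursive propositional logic program $P$ with at most $m$ atoms and length at most $n$,*
- *an example $C^*$, and*
- *a non-empty set $\mathcal E$ of pairs $(C,s)$, each consisting of an example $C$ and an atom $s\in\bot_P(C)$,*

*with the following property. If $Q$ is an auxiliary theory for $P$, and $s\in sat_Q(C)$ for a fraction $\alpha$ of the pairs in $\mathcal E$, then*

$$work_Q(C^*)\ge\varepsilon\alpha mn.$$

*In particular, every complete propositional auxiliary theory for $P$ has length at least $\varepsilon mn$.*

**Proof.** Put $r=\lceil2d\rceil+1$ and $t=\lfloor n/(2r+2)\rfloor$. By Bertrand's postulate there is a prime $q$ with $m/896<q^5\le m/28$. We have $t=O(q^{5d})$ and $3r-1>5d$. So $1\le t\le\binom{q^3}{r}/q$ for large $m$.

Take $G$ from Lemma 8 and let $P=P_G$. By Lemma 6 it has at most $m$ atoms and length at most $m/2+n/2\le n$. Let $C^*=(g\leftarrow X)$, and let $\mathcal E$ consist of the $q^5t$ pairs

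$$\big(g\leftarrow X(i,e),\ s_i\big),\qquad i\in I,\ e\in G.$$

By Lemma 6 these have the required form.

Let $Q$ be an auxiliary theory. We may assume that $work_Q(C^*)$ is finite. Since $P\not\models C^*$ we have $Q\not\models C^*$. Apply Lemma 5 with $C_0=\{g\}$ to obtain $F$. Identify each input $x$ with $\langle\neg x\rangle$ and put $o_i=\langle s_i\rangle$.

Suppose $o_i\in F[Y]$. Then $s_i\in sat_Q(g\leftarrow Y)$. By (1) and Definition 3 we get $s_i\in\bot_P(g\leftarrow Y)$, so $f_i(Y)=1$ by Lemma 6. Thus $F$ is a detector, and it detects $\alpha q^5t$ pairs. Theorem 14 gives

$$work_Q(C^*)\ge\|F\|\ge\alpha q^5t/\gamma\ge\varepsilon\alpha mn,$$

where $\varepsilon=1/(3584(r+1)\gamma)$. A complete theory has $\alpha=1$, and a propositional theory has $\|Q\|\ge work_Q(C^*)$. □

### 6.2 A fixed first order program

The variation in $P$ can be moved into the examples. Let $P_0$ be the single strongly generative clause

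$$holds(V)\leftarrow rule(V,V_1,V_2),\ holds(V_1),\ holds(V_2).$$

Its vocabulary is taken to include infinitely many constants. Call an auxiliary theory $Q$ for $P_0$ *complete for holds* if, for every example $C$ and every constant $b$ in $C$,

$$P_0\models C\vee\neg holds(b)\quad\text{implies}\quad holds(b)\in sat_Q(C).$$

An example with $n$ literals has at most $3n$ candidates $b$. The following bound is therefore not explained by the number of literals to be found.

**Theorem 16 Quadratic work for one clause.** *There is an $\varepsilon>0$ such that, for all sufficiently large $n$, some example $C$ for $P_0$ with at most $n$ literals satisfies $work_Q(C)\ge\varepsilon n^2$ for every auxiliary theory $Q$ which is complete for holds.*

**Proof.** Take $P_G$ from the proof of Theorem 15, with $d=1$ and both size parameters equal to $\lfloor(n-1)/2\rfloor$. Split the long bodies using fresh atoms, and repeat the atom in each body of length one. Every clause now has the form $b\leftarrow b_1,b_2$, and there are at most $\|P_G\|$ clauses.

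Regard the atoms as constants, and let $\Gamma$ be the set of the corresponding facts $rule(b,b_1,b_2)$. For $Y\subseteq X$ put

$$C_Y=\big(holds(g)\leftarrow\Gamma\cup\{holds(x):x\in Y\}\big).$$

Then $C_X$ has at most $n$ literals. Derivations from these facts using $P_0$ are derivations in the split program. So by Lemma 6 each $C_Y$ is an example, and $P_0\models C_Y\vee\neg holds(s_i)$ exactly when $f_i(Y)=1$.

If $work_Q(C_X)$ is finite, apply Lemma 5 with $C_0=C_\emptyset$ and the atoms $holds(x)$ as inputs. Put $o_i=\langle holds(s_i)\rangle$. As before, the resulting program is a detector, and by completeness it detects all $q^5t=\Omega(n^2)$ pairs. Theorem 14 gives the result with $C=C_X$. □

### 6.3 Encodings and circuits

An *encoding* of $P$ is a propositional clausal theory whose models, restricted to the atoms of $P$, are exactly the models of $P$. It is *domain consistent* if, from any partial assignment to those atoms, unit propagation derives either a contradiction or every implied literal on those atoms. Every propagation complete encoding is domain consistent.

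**Corollary 17** *Fix $d\ge1$. For large $m$ and $m\le n\le m^d$, some Horn formula with at most $m$ variables and length at most $n$ has only domain consistent encodings of length $\Omega(mn)$.*

**Proof.** Take $P$ from Theorem 15. Any encoding $Q$ of $P$ is an auxiliary theory. For an example $C$, the assignment which falsifies $C$ is consistent with $Q$. Unit propagation from it derives exactly the complements of the literals in $sat_Q(C)$. So a domain consistent encoding is complete. □

Baur and Strassen [3] showed that all the partial derivatives of an arithmetic circuit can be computed with a constant factor of overhead. The monotone Boolean counterpart fails by the largest possible margin.

**Corollary 18** *For large $n$ there is a Boolean function $f$, with at most $n$ variables and a monotone circuit of size $O(n)$, for which the following holds. Any monotone circuit of fan-in two which outputs, for every variable, the value of $f$ with that variable set to 1 has $\Omega(n^2)$ gates.*

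**Proof.** Take $P_G$ from Theorem 15 with $d=1$ and $m=n$. Let the variables of $f$ be the inputs and the atoms $s_i$, and let $f$ say whether $g$ is derivable from the true variables. As $P_G$ is non-recursive, $f$ has a monotone circuit of size $O(n)$.

In a circuit of the stated kind with $N$ gates, set every $s_i$ to 0. The output for $s_i$ then computes $f_i$. Writing each gate as one or two Horn clauses gives a detector of length at most $4N+O(n)$ which detects all $\Omega(n^2)$ pairs. Now apply Theorem 14. □

## 7 Conclusion

For propositional programs, predicate invention restores the correspondence between inverse resolution and RLGG proposed in [11]. It does so by placing in the background knowledge a separate trial of each candidate explanation. When the length of the program is polynomial in its number of atoms, no auxiliary theory improves on these trials by more than a constant factor in the worst case. First order invention can shorten the text of the theory, but the same bound applies to the ground instances which become active.

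Two questions are left open. The family $G$ is random, and we do not know an explicit family of programs which attains the bound without loss. Also, our measure counts literals. It would be interesting to know the corresponding bound on the number of clauses when their length is unrestricted.

## A Definitions from logic and combinatorics

### A.1 Clauses and programs

A clause is a set of literals, read as their disjunction, and $\neg l$ is the complement of the literal $l$. As in [11], a Horn clause has exactly one positive literal and a logic program is a set of Horn clauses. We write $h\leftarrow Y$ for the clause with head $h$ whose body is the set of atoms $Y$.

A clausal theory is *strongly generative* if each variable of each clause occurs in at least two literals of that clause. Every propositional theory is strongly generative. The length of a clause is its number of literals, and $\|T\|$ is the sum of the lengths of the clauses of $T$. The vocabulary of a propositional program is the set of atoms occurring in it.

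For a propositional logic program $F$, the set $F[Y]$ is the least set of atoms which contains $Y$ and contains the head of each clause whose body it contains. It grows with both $F$ and $Y$, and $b\in F[Y]$ exactly when $F\models(b\leftarrow Y)$.

### A.2 Sunflowers

A sequence of sets is a *sunflower* with *kernel* $U$ if the intersection of any two of its terms is $U$. Removing $U$ from the terms leaves the *petals*, which are pairwise disjoint. Erdős and Rado [7] proved that any family of more than $j!(k-1)^j$ distinct sets of size $j$ contains a sunflower with $k$ terms. We use a form which permits repeated sets.

**Lemma 19** *Let $k\ge2$ and $\Phi(j,k)=(j+1)!\,(k-1)^{j+1}$. Any sequence of more than $\Phi(j,k)$ sets, each with at most $j$ elements, has $k$ terms which form a sunflower.*

**Proof.** Enlarge each term to size $j+1$ using new elements which occur in no other term. The terms are now distinct, and their pairwise intersections are unchanged. Apply the theorem of Erdős and Rado. □
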